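# Minimum-Weight Threshold Networks with One Hidden Layer for Symmetric Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of threshold networks with one hidden layer that perform a symmetric task on $n$ binary inputs whose target changes $s\ge1$ times as the number of active inputs grows. The weights of the output unit are unrestricted. For integer hidden weights, the minimum sum of their absolute values is exactly $n\lfloor s/2\rfloor$ with direct input-to-output connections, and exactly $n(\lfloor s/2\rfloor+1)$ without them. Hence the parity network that Amaldi and Guenin derived from their Shift algorithm has minimum weight for every $n$. The minimum number of binary digits in the hidden weights is $\Theta(n^2)$ for parity. It is $\Theta(sn)$ whenever a fixed fraction of the changes, and at least two, occur in the middle third of the range. For real weights, we determine the minimum number of hidden units when all changes occur in the middle third and $s\le cn^{1/5}$. The number of units needed for parity with unrestricted weights remains open.

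**Keywords**: Threshold units, symmetric tasks, parity, direct connections, lower bounds.

## 1 Introduction

To judge a constructive algorithm one needs tasks whose smallest network is known, and such tasks are scarce. Amaldi and Guenin [1] illustrate their two algorithms on the parity of $n$ inputs. Shift leads to a network with $\lfloor n/2\rfloor$ hidden units and direct input-to-output connections. PTI leads to a layered network with $n$ hidden units, which is said to be optimal, although no proof is given. Both networks cut the hypercube with parallel hyperplanes, and both extend to all symmetric tasks. Constructions of the first kind go back to Minnick [7].

The difficulty is to rule out networks that do not share the symmetry of the task. For sign-representing polynomials this is done by the averaging argument of Minsky and Papert [8], but an average of threshold units is not a threshold unit. Asymmetric arrangements can in fact help with the closely related problem of slicing all edges of the hypercube. The minimum number $S(n)$ of hyperplanes needed for this is at most $4n/5+O(1)$ [13], while $n$ parallel ones are necessary.

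Earlier lower bounds follow two main lines. Using Newman's rational approximations [9], Paturi and Saks [10] showed that one-hidden-layer parity networks with polynomially bounded weights have $\Omega(n^2/\log^2 n)$ connections; see also [12]. This method requires a bound on the output weights, because they multiply the approximation errors. The other line uses the fact that the first layer of a layered parity network slices every edge. Xie [15] proved $S(n)\ge n^{1-o(1)}$, and a bound $\Omega(n/\log n)$ due to Wang and Zhang is reported in [14]. Sauermann and Xu [11] showed that $n/(4C)$ hyperplanes are needed when their coefficients are integers of absolute value at most $C$. For bounds on the number of connections at larger depths, see [4, 16]. None of these bounds gives an exact minimum.

In this paper we consider three measures of size for networks with one hidden layer and arbitrary output weights. Let $s$ be the number of changes of the target.

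- For the sum of the absolute values of integer hidden weights, we find the exact minimum for every symmetric task, with or without direct connections (Theorem 3.1).
- For the number of binary digits of these weights, a description-length measure in the spirit of [6], we prove a lower bound $n(n-1)/40$ for parity. This is within a factor 20 of the Shift network for odd $n$. We extend it to symmetric tasks with many changes in the middle third of the range (Theorems 4.2 and 4.3).
- For the number of units with real weights, we find the exact minimum when there are at most $cn^{1/5}$ changes, all in the middle third (Theorem 5.1).

These results fall short of the optimality statement in [1] taken literally. We do not prove that parity requires $n$ hidden units, or even $\Omega(n)$, when the hidden weights are unrestricted.

Section 2 fixes the notation and describes the effect of switching one input. Sections 3, 4 and 5 treat the three measures in turn, and Section 6 discusses what is left open.

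## 2 Preliminaries

### 2.1 Networks and symmetric tasks

We write $[\,\cdot\,]$ for the indicator of a condition and $|\mathbf x|$ for the number of ones in $\mathbf x\in\{0,1\}^n$. A *network* has $h$ hidden units
$$z_i(\mathbf x)=\Big[\sum_{j=1}^n w_{ij}x_j\ge\theta_i\Big].$$
Its output unit is ON when the total input
$$v(\mathbf x)=\sum_{i=1}^h\Delta_i z_i(\mathbf x)+\sum_{j=1}^n u_jx_j-u_0$$
is nonnegative. The $w_{ij}$ are the *hidden weights*, and $u_1,\dots,u_n$ are the weights of the *direct connections*. Direct connections are allowed unless we say otherwise. The numbers $\theta_i,\Delta_i,u_j$ are always arbitrary reals.

Every threshold unit can be written with integer weights. For a network with integer hidden weights, the *weight* and the *bit size* are respectively
$$\sum_{i,j}|w_{ij}|\qquad\text{and}\qquad\sum_{i,j}\operatorname{len}(w_{ij}),$$
where $\operatorname{len}(0)=0$ and $\operatorname{len}(w)=\lfloor\log_2|w|\rfloor+1$ otherwise.

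The vectors with $|\mathbf x|=r$ form *slice* $r$. A task defined on the whole hypercube is *symmetric* if all vectors in slice $r$ have the same target $b_r\in\{0,1\}$. An index $r\in\{0,\dots,n-1\}$ with $b_r\ne b_{r+1}$ is a *change*. It is *rising* if $b_{r+1}=1$ and *falling* otherwise, so the two types alternate. A change is *central* if
$$(n-1)/3\le r\le 2(n-1)/3.$$
We denote the number of changes by $s$ and the number of central ones by $s^*$. For parity, $s=n$.

### 2.2 Slice-by-slice networks

We recall two classical constructions. The first uses a unit $[|\mathbf x|\ge r+1]$ for each change $r$, with output weight $b_{r+1}-b_r$, and sets $u_0=1-b_0$. It has $s$ hidden units and no direct connections.

The second uses only one type of change. Suppose that there are exactly $h=\lfloor s/2\rfloor$ falling changes $f_1<\dots<f_h$. They divide $\{0,\dots,n\}$ into $h+1$ intervals, numbered from $0$, on each of which $b_r$ is nondecreasing. On the $i$-th interval, $b_r=[r\ge t_i]$ for some integer $t_i$. The task is therefore performed by
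$$v(\mathbf x)=|\mathbf x|-t_0-\sum_{i=1}^h(t_i-t_{i-1})\,[|\mathbf x|\ge f_i+1].\tag{1}$$
If there are more falling changes than rising ones, apply this to the complementary targets and replace $v$ by $-v-1$. In both cases the network has $\lfloor s/2\rfloor$ hidden units, and both its weight and its bit size equal $n\lfloor s/2\rfloor$.

The direct connections in (1) can be replaced by the $n$ hidden units $[x_j\ge1]$. This adds $n$ to the weight and to the bit size.

### 2.3 Switching a single input

Fix an input $j$ and let $\mathbf y\in\{0,1\}^{n-1}$ denote the other inputs. Put
$$\lambda_i(\mathbf y)=\sum_{l\ne j}w_{il}y_l,\qquad \alpha_i=\theta_i-\max\{w_{ij},0\}.$$
Switching $x_j$ changes the output of unit $i$ exactly when $\mathbf y$ belongs to the *band*
$$B_i=\{\mathbf y:\ \alpha_i\le\lambda_i(\mathbf y)<\alpha_i+|w_{ij}|\}.$$
The resulting variation of the total input is
$$D(\mathbf y)=v(\mathbf y,1)-v(\mathbf y,0)=u_j+\sum_{i=1}^h\Delta_i\operatorname{sgn}(w_{ij})\,[\mathbf y\in B_i].\tag{2}$$

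**Lemma 2.1** *Suppose that the network performs a symmetric task. If $|\mathbf y|$ is a rising change and $|\mathbf y'|$ is a falling change, then $D(\mathbf y)>0>D(\mathbf y')$. In particular, some band contains exactly one of $\mathbf y$ and $\mathbf y'$.*

Proof. We have $v(\mathbf y,1)\ge0>v(\mathbf y,0)$ and $v(\mathbf y',0)\ge0>v(\mathbf y',1)$. By (2), two vectors lying in the same bands have the same value of $D$. □

## 3 The total weight

### 3.1 Description

We follow the approach of replacing units by rational functions and clearing denominators [2, 10]. The degree of a rational approximation of a step grows with the required precision, and this is why output weights matter in [10].

With integer weights, however, the band $B_i$ is a union of $|w_{ij}|$ hyperplane sections of the hypercube. The indicator of a hyperplane $L=0$ is the pointwise limit of
$$\frac{\epsilon}{\epsilon+L^2}\qquad(\epsilon\downarrow0),$$
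whose degree does not depend on $\epsilon$. Applying this to $D$ gives arbitrary precision at a fixed degree.

### 3.2 An example

Take parity with $n=6$, with target 1 on the even slices. Network (1) is
$$v(\mathbf x)=|\mathbf x|-2\,[|\mathbf x|\ge1]-2\,[|\mathbf x|\ge3]-2\,[|\mathbf x|\ge5],$$
and switching any input gives
$$D(\mathbf y)=1-2\,[|\mathbf y|=0]-2\,[|\mathbf y|=2]-2\,[|\mathbf y|=4].$$
Three hyperplanes occur. Two hyperplanes, in any position, would lead to a polynomial of degree at most 4. Such a polynomial cannot alternate in sign over the six slices of $\{0,1\}^5$.

### 3.3 Optimality

**Theorem 3.1** *Let a network with integer hidden weights perform a symmetric task with $s\ge1$ changes. Then every input $j$ satisfies*
$$\sum_{i=1}^h|w_{ij}|\ \ge\ \lfloor s/2\rfloor+[u_j=0].$$
*Consequently the minimum weight is exactly $n\lfloor s/2\rfloor$ with direct connections, and exactly $n(\lfloor s/2\rfloor+1)$ without them.*

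Proof. Fix $j$ and let $W=\sum_i|w_{ij}|$. We compare an upper and a lower bound on the degree of a polynomial.

**Claim 1:** *Some polynomial of degree at most $2W-2[u_j=0]$ has the sign of $D$ wherever $D\ne0$.*

The form $\lambda_i$ takes integer values, and the interval defining $B_i$ contains exactly $|w_{ij}|$ integers. By (2), there are affine functions $L_1,\dots,L_W$ and reals $c_1,\dots,c_W$ with
$$D=u_j+\sum_{k=1}^Wc_k\,[L_k=0].$$
The hypercube is finite. Hence, for small enough $\epsilon>0$, the function
$$D_\epsilon=u_j+\sum_{k=1}^W\frac{c_k\,\epsilon}{\epsilon+L_k^2}$$
has the sign of $D$ wherever $D\neq0$. So does the polynomial $P=D_\epsilon\prod_k(\epsilon+L_k^2)$, which has degree at most $2W$.

If $u_j=0$, then $W\ge1$ because $D$ is not identically zero. Each term of $P$ then omits one quadratic factor, so the degree is at most $2W-2$. ⋄

**Claim 2:** *Any such polynomial $P$ has degree at least $s-1$.*

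We average as in [8]. On the hypercube, $P$ may be taken multilinear. The mean of a product of $d$ distinct variables over slice $r$ of $\{0,1\}^{n-1}$ is $\binom rd/\binom{n-1}d$. Thus the mean of $P$ over slice $r$ is a polynomial in $r$ of degree at most $\deg P$. By Lemma 2.1, its values at the $s$ changes are nonzero and alternate in sign. It therefore has at least $s-1$ zeros and is not the zero polynomial. ⋄

The claims give $W-[u_j=0]\ge\lceil(s-1)/2\rceil=\lfloor s/2\rfloor$. Summing over $j$ gives the lower bounds on the weight. Network (1) and its version without direct connections attain them. □

### 3.4 Consequences

If all hidden weights lie in $\{-1,0,1\}$, then $h\ge\sum_i|w_{ij}|$ for every $j$. This gives an exact bound on the number of units.

**Corollary 3.2** *Among networks with direct connections and hidden weights in $\{-1,0,1\}$, the minimum number of hidden units for a symmetric task is $\lfloor s/2\rfloor$. For parity it is $\lfloor n/2\rfloor$.*

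Theorem 3.1 also shows that, for every nonconstant symmetric task, direct connections save exactly one unit of weight per input. The layered parity network with $n$ parallel hidden units has weight $n^2$, so for $n\ge3$ it is not optimal in this measure.

## 4 The number of bits

### 4.1 Description

Theorem 3.1 leaves open the possibility that a few units with large weights do better. To obtain a bound on the bit size, we must spend only $O(\operatorname{len}(w_{ij}))$ degrees on the band $B_i$.

We do not approximate $D$ at all. Instead we construct a vector-valued polynomial whose direction turns by a fixed angle whenever a band is entered or left. Taking tensor products preserves this property for all bands at once, and no errors accumulate. We then show that a polynomial of low degree cannot turn too often. The second step is related to the uncertainty principle used for hyperplane covers in [5].

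Fix an input $j$. For each unit $i$ with $w_{ij}\ne0$, let $E_i$ be a finite set of integers, to be chosen below. Define
$$\Psi(\mathbf y)=\bigotimes_{i:\,w_{ij}\neq0}\ \ \bigotimes_{e\in E_i}\ \ \bigotimes_{\beta\in\{\alpha_i,\ \alpha_i+|w_{ij}|\}}\big(\lambda_i(\mathbf y)-\beta,\ 2^e\big).\tag{3}$$
The vector $\Psi(\mathbf y)$ is never zero, and its coordinates are polynomials of degree at most
$$K=2\sum_i|E_i|.$$

**Lemma 4.1** *Let $\mathbf y\in B_i$ and $\mathbf y'\notin B_i$, and put $a=\min\{|\lambda_i(\mathbf y)-\lambda_i(\mathbf y')|,\ |w_{ij}|\}$. If $\lfloor\log_2a\rfloor\in E_i$, then*
$$\langle\Psi(\mathbf y),\Psi(\mathbf y')\rangle^2\le\tfrac45\,\|\Psi(\mathbf y)\|^2\,\|\Psi(\mathbf y')\|^2.\tag{4}$$

Proof. Let $e=\lfloor\log_2a\rfloor$, so that $2^e\le a<2^{e+1}$. One of the two endpoints $\beta$ of the band lies weakly between $\lambda_i(\mathbf y)$ and $\lambda_i(\mathbf y')$. Put
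$$p=2^{-e}|\lambda_i(\mathbf y)-\beta|,\qquad q=2^{-e}|\lambda_i(\mathbf y')-\beta|.$$
Then $p+q\ge1$. Since $\mathbf y\in B_i$, we also have $|\lambda_i(\mathbf y)-\beta|\le a$, and so $p<2$.

The two values of the factor $(\lambda_i-\beta,2^e)$ form the angle $\gamma=\arctan p+\arctan q$. Since $\arctan$ is subadditive on $[0,\infty)$,
$$\pi/4\le\gamma\le\pi/2+\arctan2.$$
Hence $\cos^2\gamma\le4/5$. The cosine of the angle between two tensor products is the product of the cosines for their factors, and (4) follows. □

### 4.2 An example: parity

For parity the argument is short, and it applies to real weights. When $w_{ij}\neq0$, let
$$E_{ij}=\big\{\lfloor\log_2\min\{|w_{il}|,|w_{ij}|\}\rfloor:\ l\ne j,\ w_{il}\ne0\big\}.$$
When $w_{ij}=0$, let $E_{ij}=\emptyset$. Thus $|E_{ij}|$ is at most the number of binary orders of magnitude that occur in unit $i$ and do not exceed that of $w_{ij}$.

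**Theorem 4.2** *In a network with real weights that performs parity, every input $j$ satisfies*
$$\sum_{i=1}^h|E_{ij}|\ \ge\ \frac{n-1}{40}.$$
*If the hidden weights are integers, the bit size is at least $n(n-1)/40$.*

Proof. Take $E_i=E_{ij}$ in (3). Let $\mathbf y^l$ denote $\mathbf y$ with input $l$ switched. For parity, one of $|\mathbf y|,|\mathbf y^l|$ is a rising change and the other is a falling one. By Lemma 2.1, some band $B_i$ contains exactly one of the two vectors. Since $|\lambda_i(\mathbf y)-\lambda_i(\mathbf y^l)|=|w_{il}|$, Lemma 4.1 applies. Considering the distance from $\Psi(\mathbf y)$ to the line spanned by $\Psi(\mathbf y^l)$, we obtain
$$\|\Psi(\mathbf y)-\Psi(\mathbf y^l)\|^2\ge\tfrac15\|\Psi(\mathbf y)\|^2\qquad\text{for all }\mathbf y\text{ and all }l\ne j.$$

Now write $\Psi(\mathbf y)=\sum_{|T|\le K}\widehat\Psi(T)(-1)^{\sum_{l\in T}y_l}$. For uniform $\mathbf y$, Parseval's identity gives
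$$\mathbb E\sum_{l\ne j}\|\Psi(\mathbf y)-\Psi(\mathbf y^l)\|^2=4\sum_T|T|\,\|\widehat\Psi(T)\|^2\le4K\,\mathbb E\|\Psi(\mathbf y)\|^2.$$
Hence $(n-1)/5\le4K=8\sum_i|E_{ij}|$.

For integer weights, $E_{ij}\subseteq\{0,\dots,\operatorname{len}(w_{ij})-1\}$. Summing over $j$ gives the bound on the bit size. □

So a parity network has at least $(n-1)/(40q)$ hidden units in either of two cases: its integer hidden weights have average length at most $q$, or each of its units has real weights of at most $q$ binary orders of magnitude, however far apart.

### 4.3 Optimality

For other symmetric tasks, consecutive changes may be far apart, and it is no longer enough to compare neighboring vertices. We follow $\Psi$ along a random monotone path instead.

**Theorem 4.3** *Let a network with integer hidden weights perform a symmetric task with $s^*$ central changes. Then every input $j$ satisfies*
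$$\sum_{i=1}^h\operatorname{len}(w_{ij})\ \ge\ \frac{s^*-1}{166}.$$
*Hence, for each fixed $\eta>0$, the minimum bit size is $\Theta(sn)$ for all symmetric tasks with $s^*\ge\max\{2,\eta s\}$, with or without direct connections.*

Proof. Put $m=n-1$ and take $E_i=\{0,\dots,\operatorname{len}(w_{ij})-1\}$ in (3). Then $K=2\sum_i\operatorname{len}(w_{ij})$, and we must show that $s^*-1\le83K$. Since $s^*-1\le m/3$, we may assume that $K\le m/6$ and $s^*\ge2$.

Switch on the $m$ inputs in a uniformly random order, and let $Y_r$ be the vector reached after $r$ steps. For $r\le r'$ set
$$C(r,r')=\mathbb E\,\langle\Psi(Y_r),\Psi(Y_{r'})\rangle.$$
Suppose that $r<r'$ are consecutive changes. By Lemma 2.1, some band contains exactly one of $Y_r,Y_{r'}$. The number $a$ in Lemma 4.1 is then an integer between $1$ and $|w_{ij}|$, so (4) holds. By the Cauchy–Schwarz inequality,
$$C(r,r')\le0.9\,\sqrt{C(r,r)\,C(r',r')}.\tag{5}$$

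Three claims limit the number of times this can happen. The first is the standard harmonic decomposition on slices (see [3]), which we prove for completeness. We write $(r)_d=r(r-1)\cdots(r-d+1)$.

**Claim 1:** *There are vector-valued polynomials $\mathbf p_d$ of degree at most $K-d$ such that, for $r\le r'$,*
$$C(r,r')=\sum_{d=0}^K\kappa_d(r,r')\,\langle\mathbf p_d(r),\mathbf p_d(r')\rangle,\qquad\text{where }\ \kappa_d(r,r')=\frac{(r)_d\,(m-r')_d}{(m)_{2d}}.$$

Let $y_T=\prod_{l\in T}y_l$. Give the polynomials $H=\sum_{|T|=d}H_Ty_T$ the inner product of their coefficient vectors. Call $H$ *harmonic* if $\sum_{T\supseteq U}H_T=0$ for every $U$ of size $d-1$. By summation, the same then holds for every $U$ of size less than $d$. Constants are harmonic of degree $0$.

The orthogonal complement of the harmonic polynomials of degree $d$ is spanned by the polynomials $\sum_{T\supset U,\,|T|=d}y_T$ with $|U|=d-1$. On the hypercube, these equal $(|\mathbf y|-d+1)\,y_U$. Induction on the degree therefore gives
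$$\Psi(\mathbf y)=\sum_{d=0}^K\ \sum_{H\in\mathcal H_d}H(\mathbf y)\,\mathbf p_H(|\mathbf y|),$$
where $\mathcal H_d$ is an orthonormal basis of the harmonic polynomials of degree $d$, and $\deg\mathbf p_H\le K-d$. Let $\mathbf p_d$ be the concatenation of the $\mathbf p_H$ with $H\in\mathcal H_d$.

Let $H,H'$ be harmonic of degrees $d,d'$. For $|T|=d$ and $|T'|=d'$, the expectation of $y_T(Y_r)\,y_{T'}(Y_{r'})$ depends only on $|T\cap T'|$. It is thus a linear combination of the numbers $\binom{|T\cap T'|}{k}$ with $k\le\min\{d,d'\}$. Moreover,
$$\sum_TH_T\binom{|T\cap T'|}{k}=\sum_{U\subseteq T',\,|U|=k}\ \sum_{T\supseteq U}H_T.$$
This is $0$ when $k<d$, and it is $H_{T'}$ when $k=d=d'$. The same holds with $H$ and $H'$ interchanged. Hence $\mathbb E\,H(Y_r)H'(Y_{r'})$ vanishes if $d\ne d'$. If $d=d'$, it equals $\langle H,H'\rangle$ times a factor independent of $H$ and $H'$.

To find this factor, take $H=H'=\prod_{k=1}^d(y_{2k-1}-y_{2k})$, which is harmonic with $\langle H,H\rangle=2^d$. The product $H(Y_r)H(Y_{r'})$ is $1$ if in each pair one input is on at time $r$ and the other is still off at time $r'$. Otherwise it is $0$. This event has probability $2^d\kappa_d(r,r')$, so the factor is $\kappa_d(r,r')$. ⋄

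Parametrize the middle third by $r=\frac m2+\frac m3\cos\phi$ with $\pi/3\le\phi\le2\pi/3$.

**Claim 2:** *There is a vector $V(\phi)$ of trigonometric polynomials of degree at most $K$, nonzero at the central changes, with the following property. If $r<r'$ are consecutive central changes, with parameters $\phi,\phi'$, then the angle between $V(\phi)$ and $V(\phi')$ is at least $0.1-6K(r'-r)/m$.*

For $0\le k<K$ let
$$\mathbf g_k(\phi)=\Big(\sqrt{(m/2-k)^2-(m/3)^2},\ \ \tfrac m3\sin\phi\Big).$$
The square root is real because $k<m/6$. We have $\|\mathbf g_k(\phi)\|^2=(r-k)(m-r-k)\ge(m/6)^2$. Let $V(\phi)$ be the concatenation, over $d=0,\dots,K$, of the vectors
$$(m)_{2d}^{-1/2}\ \mathbf p_d(r)\otimes\mathbf g_0(\phi)\otimes\dots\otimes\mathbf g_{d-1}(\phi).$$
Its degree is at most $K$. By Claim 1, $\|V(\phi)\|^2=C(r,r)>0$ when $r$ is an integer.

Put $\delta=(r'-r)/m\le1/3$ and
$$X_d=\sqrt{\kappa_d(r,r)\,\kappa_d(r',r')}\ \langle\mathbf p_d(r),\mathbf p_d(r')\rangle.$$
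By Cauchy–Schwarz, $\sum_d|X_d|\le\|V(\phi)\|\,\|V(\phi')\|$. We also have
$$C(r,r')=\sum_d\rho_dX_d,\qquad\langle V(\phi),V(\phi')\rangle=\sum_d\rho'_dX_d,$$
where
$$\rho_d=\prod_{k<d}\sqrt{\frac{r-k}{r'-k}\cdot\frac{m-r'-k}{m-r-k}},\qquad\rho'_d=\prod_{k<d}\frac{\langle\mathbf g_k(\phi),\mathbf g_k(\phi')\rangle}{\|\mathbf g_k(\phi)\|\,\|\mathbf g_k(\phi')\|}.$$

All factors of these two products lie in $[0,1]$. Each factor of $\rho_d$ is at least $1-6\delta$, since both denominators are at least $m/6$. For $\rho'_d$, note that $|\cot\phi|\le1$ on our interval, so $\|\mathbf g_k(\phi)-\mathbf g_k(\phi')\|\le r'-r$. Each factor of $\rho'_d$ is therefore at least
$$1-\frac{(r'-r)^2}{2(m/6)^2}=1-18\delta^2\ge1-6\delta.$$
Thus $\rho_d$ and $\rho'_d$ both lie in $[1-6K\delta,\,1]$, and they differ by at most $6K\delta$. Together with (5), this shows that the angle $\gamma$ between $V(\phi)$ and $V(\phi')$ satisfies $\cos\gamma\le0.9+6K\delta$. The claim follows from $\gamma\ge1-\cos\gamma$. ⋄

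**Claim 3:** *These $s^*-1$ angles have sum at most $2\pi K$.*

This is Crofton's argument. Let $\xi$ be a standard Gaussian vector. Its inner products with two vectors at angle $\gamma$ have opposite signs with probability $\gamma/\pi$. Almost surely, $\langle\xi,V(\phi)\rangle$ is a nonzero trigonometric polynomial of degree at most $K$, so it has at most $2K$ zeros in a period. Taking the expected number of sign changes proves the claim. ⋄

The gaps between central changes have total length at most $m/3$. Claims 2 and 3 give $0.1(s^*-1)-2K\le2\pi K$, and hence $s^*-1\le83K$. The matching upper bound on the bit size comes from Section 2.2. □

For example, when $2\le q\le n/10$, deciding whether $|\mathbf x|$ is divisible by $q$ has minimum bit size $\Theta(n^2/q)$.

## 5 The number of units

When the changes are few, the number of units can be determined with no assumption on the weights. As in [1], a layer is *faithful* if it gives different internal representations to any two inputs with different targets. The first layer of any layered network that performs the task is faithful, whatever the depth.

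**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Suppose that a symmetric task has $s\le cn^{1/5}$ changes, all central. Then, with arbitrary real weights,*

*(a) the smallest faithful layer has exactly $s$ units;*

*(b) the smallest one-hidden-layer network with direct connections has exactly $\lfloor s/2\rfloor$ hidden units.*

Proof. The upper bounds are given in Section 2.2. For the lower bounds we again use the random path $Y_0,Y_1,\dots$.

**Claim 1:** *Let a unit on $m$ inputs have at least $M\ge1$ positive weights and at least $M$ negative weights. If $1/7\le r/m\le12/13$, its outputs on $Y_r$ and $Y_{r+1}$ differ with probability $O(M^{-1/2})$.*

Let $P$ be the set of inputs with positive weight, and let $N$ be the set of the others. Let $F(a,b)$ be the probability that the unit is ON for a uniform vector with $a$ ones in $P$ and $b$ ones in $N$. Then $F$ is nondecreasing in $a$ and nonincreasing in $b$. Hence $G(a)=F(a,r-a)$ is nondecreasing on the interval of feasible values of $a$.

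Condition on $Y_r$ having $a$ ones in $P$, where $a$ is not an endpoint of this interval, and put $b=r-a$. Given that the next input lies in $P$, the output changes with probability
$$F(a+1,b)-F(a,b)\le G(a+1)-G(a).$$
Given that it lies in $N$, the output changes with probability
$$F(a,b)-F(a,b+1)\le G(a)-G(a-1).$$
Summed over $a$, these bounds total at most $2$. The two endpoints contribute at most $2$ more. The required probability is therefore at most $4\max_a\Pr(a)$.

Let $\beta_k$ be the binomial distribution with $k$ trials and success probability $r/m$. By Stirling's formula,
$$\Pr(a)=\frac{\beta_{|P|}(a)\,\beta_{|N|}(r-a)}{\beta_m(r)}=O\Big(\sqrt{\frac{m}{|P|\,|N|}}\Big)=O(M^{-1/2}).\qquad\diamond$$

**Claim 2:** *There is a constant $C_0$ with the following property. Consider $h$ units on $m\ge C_0(h+1)^5$ inputs and a set $A$ of $h+1$ integers in $[m/7,\,6m/7]$. Then for some $r\in A$ there is an edge between slices $r$ and $r+1$ along which no unit changes its output.*

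Let $M=\lfloor m/(14(h+1))\rfloor$. Suppose that some unit has weights of both signs on the free inputs, with fewer than $M$ of one sign. Fix to $0$ the inputs carrying that sign, and repeat as long as possible. Each unit is treated at most once, so $m'\ge13m/14$ inputs remain free. Every $r\in A$ then satisfies $1/7\le r/m'\le12/13$.

On the free inputs, each unit either has no two weights of opposite signs or satisfies the hypothesis of Claim 1. Along a random path, the probability that some unit of the second kind changes at some step $r\in A$ is $O((h+1)^2M^{-1/2})$. This is less than $1$ if $C_0$ is large, so we can choose a path on which it does not happen. A unit of the first kind changes at most once along the path. At least one of the $h+1$ steps in $A$ therefore has no change. ⋄

If $s=0$ there is nothing to prove. Otherwise, taking $c$ small makes $n$ large and ensures that $n/2\ge C_0s^5$.

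For (a), suppose that a layer has $h<s$ units. Apply Claim 2 with $m=n$ and with $A$ consisting of $h+1$ changes. The two ends of the resulting edge have different targets and the same representation, so the layer is not faithful.

For (b), suppose that $h<\lfloor s/2\rfloor$. Choose $m=\lceil n/2\rceil$ inputs whose direct weights are all nonnegative or all nonpositive. We treat the first case; in the second, rising changes take the place of falling ones. Fix the other inputs, setting $t=\lfloor(n-m)/2\rfloor$ of them to $1$. For large $n$, every central change $r$ satisfies $m/7\le r-t\le6m/7$.

There are at least $\lfloor s/2\rfloor\ge h+1$ falling changes. By Claim 2, there is an edge across one of them along which a free input is switched on and no hidden unit changes. The total input $v$ does not decrease along this edge, while the target falls from $1$ to $0$. This is a contradiction. □

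## 6 Concluding remarks

For symmetric tasks and a single hidden layer, breaking the symmetry never reduces the total integer weight. For parity, and for the tasks covered by Theorem 4.3, it reduces the bit size by at most a constant factor. Symmetric tasks can thus serve as benchmarks for constructive algorithms with a known minimum weight for every input size.

The main remaining question is the number of hidden units for parity with unrestricted weights. Lemma 2.1 links it to the slicing problem even when direct connections are present. If input $j$ feeds $h_j$ hidden units, then the $2h_j$ boundaries of their bands, shifted slightly, slice every edge of $\{0,1\}^{n-1}$. Hence $h_j\ge S(n-1)/2$, and the conjecture $S(n)=\Omega(n)$ would give $\Omega(n)$ units and $\Omega(n^2)$ nonzero weights. Without this conjecture, Theorem 4.2 shows that a parity network with $o(n)$ hidden units would need an unbounded average number of orders of magnitude per unit.

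It is also natural to ask whether Theorem 4.3 holds with $s$ in place of $s^*$, and whether the minimum weight can be found for networks with two hidden layers.
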